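# Entropy in Place of Lipschitz Bounds: The Sample Complexity of Deep Analytic Nets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the number of examples needed to train a net with $W$ bounded parameters and $d$ analytic layers with bounded states. Haussler's bound grows like $Wd\log b$, where $b$ is a Lipschitz bound for one layer, and he left open whether Lipschitz bounds are needed. We show that $d\log b$ can be replaced by the logarithm of the number of sequences of hidden states that a single instance can produce, counted at resolution $\eta$, plus a remainder $O(d\log b/\log(1/\eta))$ and logarithmic terms. The order of this remainder in $d$ and $\eta$ is optimal, and the result is false for piecewise linear layers.

When the width, $W$ and $b$ are fixed and any unit may be read as an output, we determine the exponential growth rate of the capacity exactly. It is the topological entropy of $W$ copies of the net that share their parameters. The sample complexity under absolute loss is then $o(d)$ if and only if one copy has entropy zero.

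We also treat $d$ steps of gradient descent on bounded, analytic, nonconvex objectives with Lipschitz gradient and Hessian. When the analyticity bound and the Lipschitz constant of the loss are polynomial in $d$, the worst-case sample complexity of tuning $W$ parameters to fixed accuracy is $Wd^{3/4}$, up to logarithmic factors.

# 1 Introduction

Haussler [Hau92] showed that overfitting in a general decision problem is controlled by the *capacity* of the space of decision rules. He bounded the capacity of a feedforward net by multiplying the Lipschitz bounds of its layers. He could not show that these bounds are necessary, and gave evidence that they might not be. Later work has supplied two partial answers.

1. For the standard sigmoid there are bounds that ignore the size of the weights, but they are quadratic in both the number of parameters and the number of units [KM97].

2. Some nets do need on the order of $Wd$ examples [KS98, BHLM19]. So no bound stated only in terms of size and smoothness can remove the factor $d$.

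Neither answer says *which* nets pay for their depth. A Lipschitz bound measures how much a net can stretch its parameter space, and one unstable fixed point makes the stretching exponential. Thus the bound cannot distinguish a chaotic recurrent net from one that only chooses between two stable states.

Our purpose is to identify the quantity that does distinguish them. In a footnote, Haussler contrasts the entropy of a function class with the entropy used in dynamical systems. For analytic nets we show that the second determines the growth rate of the first.

## 1.1 Summary and discussion of the results

Fix $k$ instances, vary the parameters, and record all the hidden states to within $\eta$. Let $K_k(\eta)$ be the largest number of distinguishable records. Let $\mathcal C(\epsilon)$ be the capacity of the net when any unit may be read as the output. Upper bounds on $\mathcal C(\epsilon)$ apply in particular to the usual final output.

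For analytic nets with bounded parameters and states, Theorem 1 gives

$$\log\mathcal C(\epsilon)\le W\log K_1(\eta)+O\!\left(\frac{Wd\log b}{\log(1/\eta)}+W\log\frac{Wnd}{\epsilon\eta}\right),$$

where $n$ is the width and $\eta$ is any positive integer power of $b^{-4}$. The layers may all be different, and parameters may or may not be shared. Note that $\eta$ can stay fixed as $d$ grows, although the output may depend on digits of the hidden states as small as $b^{-d}$.

Theorem 1 also shows that for $\epsilon\le\eta^2/2$, the quantity $\log \mathcal C(\epsilon)$ *equals* $\log K_W(\eta)$ up to the same remainder, with its first term multiplied by $n$. So a supremum over all distributions is determined by just $W$ instances. For recurrent nets this gives an exact entropy formula, and a necessary and sufficient condition for sample complexity $o(d)$ (Theorem 3).

Some smoothness assumption is essential. A piecewise linear net can shrink its state, perform a chaotic computation at a scale too small to see, and then magnify the answer. An analytic net must spend about $\log(1/\eta)/\log b$ layers for each bit that it hides in this way (Theorem 2).

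Finally, we consider nets whose layers are steps of gradient descent. Gupta and Roughgarden [GR17] introduced the problem of learning the parameters of this algorithm, for convex objectives. For nonconvex objectives, Sharma [Sha25] obtained pseudo dimension bounds that are linear in $d$ in the piecewise polynomial case and quadratic in the Pfaffian case. Linear lower bounds are known for piecewise quadratic objectives with an iteration-count loss [Sha26]. For analytic objectives satisfying the usual smoothness assumptions of nonconvex optimization, we show that the correct order is $d^{3/4}$ (Theorems 4 and 5). The dimension enters only through a logarithm, and the iterates may remain near saddle points for any length of time.

## 1.2 Overview of methods and earlier work

The closest statistical work is that of McGoff and Nobel [MN20]. They fit a family of dynamical models to one observed sequence, and show that zero entropy prevents overfitting. The lower bound in Theorem 1 is a quantitative form of their observation that mean and maximum distances give the same entropy.

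The upper bound requires a different argument. Each of our $m$ examples has its own trajectory, and counting these separately gives $K_1^m$, which is too large to be useful. We must reduce the exponent from $m$ to $W$.

Entropy has been related to the complexity of nets in other ways. Li [Li18] bounds the VC dimension by an entropy of the whole ensemble of nets. Sanford and Chatziafratis [SC21] study iterates of one unimodal map, with the number of iterations as the parameter. Sonoda et al. [SHII25] study how covering numbers in the uniform metric grow with depth.

The principle that a smooth system has little complexity along a thin tube of trajectories is due to Yomdin [Yom87]. Binyamini and Novikov [BN19] give quantitative bounds for analytic maps. These works count trajectories and volumes in a fixed dimension. We need instead a bound on *algebraic degree* that is independent of dimension, and we obtain it by regrouping a power series, in the manner of Bernstein's converse approximation theorem. We then count cells by Warren's method [War68], as is usual in VC dimension bounds [GJ95].

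For gradient descent we combine Newton's method with the Lyapunov–Perron device of solving unstable directions backward in time. Our division of a trajectory into segments is related to the "improve or localize" principle of [JNJ18]. The lower bounds use bit extraction, as in [KS98], and rescaling, as in [CDHS20].

## 1.3 Organization of the paper

Section 2 gives the definitions. Section 3 proves the degree bound, and section 4 converts degree bounds into capacity bounds. The main theorem is in section 5. Sections 6 and 7 treat recurrent nets and gradient descent. Two standard arguments and one construction are placed in the appendix.

## 1.4 Notational conventions

Logarithms written $\log$ are to base 2. The letter $c$ denotes positive absolute constants, which may change from one use to the next. We write $\|\cdot\|$ for the maximum norm, and $|\cdot|$ for the Euclidean norm and its operator norm. Distances are in the maximum norm unless stated otherwise. A set is *$\eta$-separated* if its points are more than $\eta$ apart. A *box* is a product of closed intervals.

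# 2 Analytic nets and their capacity

**Definition 1** *Let $X$ be an instance space and let $\Theta=[-1,1]^W$. A* net *of depth $d$ and width $n$ consists of layers $f_{x,t}:\Theta\times[-2,2]^n\to\Re^n$, for $x\in X$ and $1\le t\le d$. Its* states *are*

$$z_0=0,\qquad z_t(x,\theta)=f_{x,t}(\theta,z_{t-1}(x,\theta)),$$

*and we require that they lie in $[-1,1]^n$. Its* trajectory *is $z=(z_1,\dots,z_d)$. For $b\ge4$, the net is* $b$-analytic *if every layer extends holomorphically to the complex points at distance less than $1/b$ from its domain, and has Lipschitz bound $b$ there.*

The dependence on $x$ need only be measurable. A logistic or tanh net with inputs in $[-1,1]$, fan-in $k$, and weights and biases bounded by $\beta\ge1$ is $O(\beta k)$-analytic once its parameters are rescaled to $\Theta$.

A *probe* is a triple $(x,t,j)$. Let $\mathcal H$ be the class of functions $h_\theta(x,t,j)=z_{t,j}(x,\theta)$ on probes, for $\theta\in\Theta$. Following [Hau92], the *capacity* $\mathcal C(\epsilon,\mathcal H)$ is the supremum, over all distributions $P$ on probes, of the size of the smallest $\epsilon$-cover of $\mathcal H$ in $L^1(P)$.

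Suppose the loss takes values in $[0,M]$ and has Lipschitz bound $c_l$ in the action. By Theorem 9 of [Hau92], a sample of size

$$m\ge\frac{8M}{\alpha^2\nu}\left(\ln\mathcal C\!\left(\frac{\alpha\nu}{8c_l},\mathcal H\right)+\ln\frac4\delta\right)\tag{1}$$

ensures, with probability at least $1-\delta$, that the empirical risk $\hat r$ and true risk $r$ of every rule satisfy $|\hat r-r|\le\alpha(\nu+\hat r+r)$. Minimizing empirical risk then gives near optimal true risk.

**Definition 2** *The* trajectory number *$K_k(\eta)$ is the largest size, over all $x_1,\dots,x_k\in X$, of a subset of $\Theta$ that is $\eta$-separated in the pseudo metric $\max_i\|z(x_i,\theta)-z(x_i,\theta')\|$.*

Since a maximal separated set is a cover,

$$K_1(2\eta)\le K_W(2\eta)\le K_1(\eta)^W.\tag{2}$$

A class *shatters* $k$ points with margin $\gamma$ if there are levels $r_1,\dots,r_k$ such that, for every $y\in\{-1,1\}^k$, some function in the class has values $h_i$ at these points with $y_i(h_i-r_i)\ge\gamma$ for all $i$. We use the following standard fact.

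**Lemma 1** *Let outcomes and actions lie in $[-1,1]$, with loss $|y-a|$. Suppose a class shatters $k$ points with margin $\gamma$. Then any learning method that uses $m\le\gamma k/2$ examples has, for some distribution, excess risk greater than $\gamma/4$ with probability at least $\gamma/8$. This holds even if it may output rules outside the class.*

**Proof.** Give the points independent random signs as outcomes, and use the uniform distribution. The loss is $1-ya$. Averaged over the signs, the optimal risk is at most $1-\gamma$, and the learner's risk is at least $1-m/k$. So the excess risk has mean at least $\gamma/2$, and it never exceeds 2. □

# 3 Polynomial approximation along a tube

Fix an integer $\tau\ge1$ and put $\eta=b^{-4\tau}$. The multiples of $\tau$ in $\{0,\dots,d\}$ are called *checkpoints*. The next lemma is the key to the main theorem. It says that along a thin tube the degree of the net grows by only a factor of 4 in every $\tau$ layers, at all accuracies simultaneously.

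**Lemma 2** *Fix a $b$-analytic net, an instance, and $\theta^\circ\in\Theta$. Let $S$ be the set of $\theta\in\Theta$ such that $\|\theta-\theta^\circ\|\le\eta$ and $\|z_s(\theta)-z_s(\theta^\circ)\|\le\eta$ at every checkpoint $s$. Then for every $t\le d$ and $j\ge1$ there is a polynomial map of degree at most $4^{\lceil t/\tau\rceil}j$ that is within $\eta^{j+1}$ of $z_t$ on $S$.*

**Proof.** It suffices to approximate $v_t(\theta)=z_t(\theta)-z_t(\theta^\circ)$. The case $t=0$ is trivial. Assume the claim at a checkpoint $s$, let $\Delta=4^{s/\tau}$, and let $s<t\le s+\tau$.

For $j\ge1$, let $P_j$ have degree at most $\Delta j$ and be within $\eta^{j+1}$ of $v_s$ on $S$. By the definition of $S$, the polynomial $P_0=0$ has the same property for $j=0$. Put $q_j=P_j-P_{j-1}$. Then $\deg q_j\le\Delta j$, and on $S$,

$$v_s=\sum_{j\ge1}q_j,\qquad\|q_j\|\le2\eta^j.$$

Define $g(\phi,v)$ by applying layers $s+1,\dots,t$, with parameter $\theta^\circ+\phi$, to the state $z_s(\theta^\circ)+v$, and subtracting $z_t(\theta^\circ)$. Let $r=b^{-\tau}\le1/4$. For complex arguments with $\|\phi\|,\|v\|<r$, the deviation after $i$ layers is less than $b^ir$, which is at most $1/b$ when $i<\tau$. Hence $g$ is holomorphic there, with norm at most 1.

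For $\theta\in S$, consider the function of one complex variable

$$G_\theta(\lambda)=g\Big(\lambda(\theta-\theta^\circ),\ \sum_{j\ge1}\lambda^jq_j(\theta)\Big).$$

If $|\lambda|\le\eta^{-1/2}=r^{-2}$, both arguments have norm at most $2r^2/(1-r^2)<r$. By Cauchy's estimate, the coefficient $a_i(\theta)$ of $\lambda^i$ in $G_\theta$ has norm at most $\eta^{i/2}$.

Now expand $g$ in its Taylor series at the origin. This expresses $a_i$ as a fixed real linear combination of finitely many products. The factors are coordinates of $\theta-\theta^\circ$, each carrying one power of $\lambda$, and coordinates of the $q_j$, each carrying $j$ powers. Each product carries $i$ powers in all. Thus $a_i$ is a polynomial in $\theta$ of degree at most $\Delta i$.

Since $G_\theta(1)=v_t(\theta)$, the polynomial $\sum_{i\le4j}a_i$ has degree at most $4\Delta j$ and differs from $v_t$ on $S$ by at most

$$\sum_{i>4j}\eta^{i/2}\le\eta^{2j}\le\eta^{j+1}.\qquad\square$$

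# 4 From polynomial approximations to capacity

The polynomials of Lemma 2 are accurate only on sets of which we have no algebraic description. We get around this by testing whether a polynomial trajectory nearly satisfies the equations of the net. This test is algebraic. We first need two lemmas, which are proved in the appendix.

**Definition 3** *Let $N\ge2$. A real vector-valued map on $\Theta\times[-2,2]^k$, where $W+k\le N$, is* $N$-regular *if it extends holomorphically, with norm at most $2^N$, to the complex points at distance less than $1/N$ from its domain.*

The layers of a $b$-analytic net are $c(W+n+b)$-regular.

**Lemma 3** *(Bernstein) On its real domain, an $N$-regular map has Lipschitz bound $N2^N$, and for every $p\ge1$ it is within $2^{-p}$ of a polynomial map of degree at most $(Np)^c$.*

**Lemma 4** *(After Warren) Let $\Theta'\subset\Re^W$ be a cube, and let $\mathcal Q$ be a finite family of polynomials of degree at most $D$, where $D\ge1$. Let $J$ be the number of subfamilies of size at most $W$, including the empty one, whose members are all at most 1 at some common point of $\Theta'$. Then $\Theta'$ is covered by at most $J(12D)^W$ sets, on each of which every $Q\in\mathcal Q$ is either everywhere at most 1 or everywhere greater than $1/2$.*

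Fix $0<\epsilon\le1$ and $0<\zeta\le\epsilon/6$, and put $\xi=\zeta/(12b^d)$.

**Definition 4** *A* chart *for an instance $x$ is a pair $(P,B)$, where $P:\Re^W\to(\Re^n)^d$ is a polynomial map and $B\subseteq[-1,1]^{nd}$ is a box. It is* accurate *at $\theta$ if $z(x,\theta)\in B$ and $\|P(\theta)-z(x,\theta)\|\le\xi$. It is* active *at $\theta$ if $z(x,\theta)$ is within $\zeta$ of $B$.*

**Lemma 5** *Let the net be $b$-analytic and let $\Theta'\subseteq\Theta$ be a cube. Suppose each instance has a finite list of charts of degree at most $\Delta$, where $\Delta\ge1$, such that at every point of $\Theta'$ one of them is accurate. Suppose also that for any $x_1,\dots,x_W$, at most $T$ tuples of charts, one from each list, are active at a common point of $\Theta'$. Then*

$$\mathcal C(\epsilon,\{h_\theta:\theta\in\Theta'\})\le T\Delta^W(Wndb/\zeta)^{cW}.$$

**Proof.** Fix a distribution on probes and an $\epsilon$-separated set of $L$ functions in the class. It suffices to bound $L$.

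The trajectory has Lipschitz bound $b^d$ in $\theta$, so $L\le\lceil2b^d/\epsilon\rceil^W$. Any two of the functions differ by more than $\epsilon/2$ at a random probe with probability at least $\epsilon/4$. By a union bound, there are

$$m=\lceil(8/\epsilon)\ln L\rceil+1\le(Wdb/\epsilon)^c$$

probes such that every pair of the functions differs by more than $\epsilon/2$ on one of them.

For each of these probes, take the charts of its instance and cut each box, along the probed coordinate, into at most $3/\zeta$ boxes whose side in that coordinate is at most $\zeta$. We attach a test polynomial to each resulting chart $(P,B)$.

Let $\mu_{t,j}$ and $w_{t,j}$ be the midpoints and half-lengths of the sides of $B$. By Lemma 3, choose polynomial maps $p_t$ within $\xi$ of the layers. Put $P_0=0$ and $R_t=P_t-p_t(\theta,P_{t-1})$. With $k=\lceil(2/\zeta)\ln(4nd)\rceil$, define

$$Q=\sum_{t,j}\left(\frac{P_{t,j}-\mu_{t,j}}{w_{t,j}+\zeta/2}\right)^{2k}+\sum_{t,j}\left(\frac{R_{t,j}}{4b\xi}\right)^{2k}.$$

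Its degree is at most $\Delta(Wndb/\zeta)^c$, and it has two properties.

1. *If the chart is accurate at $\theta$, then $Q(\theta)\le1/2$.* Indeed, $\|R_t\|\le(b+2)\xi$. So each of the $2nd$ fractions has absolute value at most $1-\zeta/4$, and $Q\le2nd\,e^{-k\zeta/2}\le1/2$.

2. *If $Q(\theta)\le1$, then the chart is active at $\theta$.* Indeed, $P(\theta)$ is within $\zeta/2$ of $B$, so its components lie in the domain of the layers. Also $\|R_t\|\le4b\xi$. Hence $\|P_t-z_t\|\le b\|P_{t-1}-z_{t-1}\|+(4b+1)\xi$, which gives $\|P-z\|\le6b^d\xi=\zeta/2$.

Apply Lemma 4 to the family of all these tests. A nonempty subfamily counted there can be listed, with repetitions, as a $W$-tuple. By property 2, it is specified by $W$ probes, a tuple of original charts that are active at a common point, and one piece of each chart. Therefore $J\le1+T(3m/\zeta)^W$.

Take a set in the resulting cover and a point in that set. For each probe, some chart is accurate at the point, so its test is at most $1/2$ there. This test is then at most 1 throughout the set. By property 2, the probed value varies by at most $3\zeta\le\epsilon/2$ on the set. So each set contains a parameter of at most one of our $L$ functions, and the bound follows. □

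# 5 The capacity of an analytic net

**Theorem 1** *Let $\mathcal H$ be the class of a $b$-analytic net with $W$ parameters, depth $d$ and width $n$. Let $\tau\ge1$ be an integer, $\eta=b^{-4\tau}$, $0<\epsilon\le1$, and $\ell=\log(Wnd/(\epsilon\eta))$. Then*

1. $\log\mathcal C(\epsilon,\mathcal H)\le W\log K_1(\eta)+cW(d/\tau+\ell)$;
2. $\log\mathcal C(\epsilon,\mathcal H)\le\log K_W(\eta)+cW(nd/\tau+\ell)$;
3. *if $\epsilon\le\eta^2/2$, then* $\log\mathcal C(\epsilon,\mathcal H)\ge\log K_W(\eta)-Wnd/\tau$.

**Proof.** Cut $\Theta$ into $\lceil2/\eta\rceil^W$ cubes of side at most $\eta$. The logarithm of their number is at most $cW\ell$, so it suffices to prove the upper bounds for one such cube $\Theta'$. Take $\zeta=\min(\epsilon/6,\eta)$.

For each instance $x$, choose a maximal subset of $\Theta'$ that is $\eta$-separated when trajectories are compared only at the checkpoints. Call its members *centers*. There are at most $K_1(\eta)$ of them.

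For each center $\theta^\circ$, let $B$ be the box of sequences in $[-1,1]^{nd}$ that are within $\eta$ of $z(x,\theta^\circ)$ at the checkpoints. Let $P$ be given by Lemma 2, with $j=O(d+\log(1/\zeta))$ chosen so that $\eta^{j+1}\le\xi$. By maximality, at every point of $\Theta'$ one of these charts is accurate. Their degrees are bounded by a number $\Delta$ with $\log\Delta\le2d/\tau+c\ell$. Lemma 5 with $T=K_1(\eta)^W$ now gives part 1.

For part 2, fix $x_1,\dots,x_W$ and take a maximal $\eta$-separated set for the pseudo metric of Definition 2. It has at most $K_W(\eta)$ members, and every $\theta$ is within $\eta$ of some member $\theta^*$ in that pseudo metric.

If a chart for $x_i$ is active at $\theta$, then the checkpoint states of its center are within $3\eta$ of those of $\theta^*$. They therefore lie in a cube of side $6\eta$ and dimension $n\lfloor d/\tau\rfloor$. Such a cube contains at most $6^{nd/\tau}$ points that are $\eta$-separated. So we may take $T=K_W(\eta)6^{Wnd/\tau}$ in Lemma 5, which gives part 2.

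For part 3, take instances and a separated set that attain $K_W(\eta)$. Use the uniform distribution on their $L=Wnd$ probes, counted with multiplicity, and fix a smallest $\epsilon$-cover. Each $h_\theta$ is within $\epsilon$ of a member $g$ of the cover. By Markov's inequality, it differs from $g$ by more than $\eta/2$ on at most $\eta L$ probes.

Partition $[-1,1]$ into at most $3/\eta$ intervals of length at most $\eta$. Record $g$, the exceptional probes, and the interval containing the value of $h_\theta$ at each exceptional probe. Two functions with the same record differ by at most $\eta$ on all $L$ probes. Hence

$$K_W(\eta)\le\mathcal C(\epsilon,\mathcal H)\sum_{i\le\eta L}\binom Li(3/\eta)^i\le\mathcal C(\epsilon,\mathcal H)\,(3e/\eta^2)^{\eta L}.$$

Since $\eta\le256^{-\tau}$, we have $\eta\log(3e/\eta^2)\le1/\tau$. □

The next result shows that, for fixed $b$, the term $Wd/\tau$ in part 1 has the right order. It also shows that part 1 fails for piecewise linear layers.

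**Theorem 2** *Let $s\ge1$ be an integer, $\eta=2^{-s}$, and $d\ge3s+2$. For every $W$ there are two nets of width 1 and depth $d$, each with $K_1(2\eta)\le1/\eta$, such that*

1. *the first is 64-analytic and has $\log\mathcal C(1/12,\mathcal H)\ge cW\lfloor(d-s-1)/(2s+1)\rfloor$;*
2. *the second has piecewise linear layers with Lipschitz bound 3, and has $\log\mathcal C(1/12,\mathcal H)\ge cW(d-s-1)$.*

**Proof.** The polynomial $\phi(y)=4y^3-3y$ maps each of $[-1,-1/2]$ and $[1/2,1]$ onto $[-1,1]$. So its iterates can be made to visit these two intervals in any prescribed order. Call the map $\eta y\mapsto\eta\phi(y)$ a *fold*. It is computed by the layer $z\mapsto4z^3-3\eta^2z$, followed by $2s$ layers $z\mapsto2z$.

Let $k=\lfloor(d-s-1)/(2s+1)\rfloor$. On the instance $(w,j)$, where $1\le w\le W$ and $1\le j\le k$, the net sets $z_1=\eta\theta_w$, performs $j$ folds, doubles $s$ times, and then applies identity layers. Its final state is the $j$th iterate of $\phi$ at $\theta_w$. Thus these $Wk$ instances are shattered with margin at least $1/3$.

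There are $2^{cWk}$ sign patterns any two of which differ in more than a quarter of their coordinates. The corresponding functions are $1/6$-separated under the uniform distribution, which gives the capacity bound.

Before the last $s$ doublings, all states lie in $[-\eta,\eta]$. So two trajectories are within $2\eta$ whenever their final states are. This gives $K_1(2\eta)\le1/\eta$.

For the second net, let $\phi$ interpolate linearly the values $-1,1,-1,1$ at $-1,-1/3,1/3,1$, and be constant outside $[-1,1]$. A fold is now a single layer, and the same argument applies with $k=d-s-1$. □

# 6 Recurrent nets and topological entropy

Consider now a $b$-analytic net with infinitely many layers, with $W$ and $n$ fixed. The main example is a recurrent net, where the instance supplies an initial state or a sequence of inputs. Let $\mathcal H_d$ and $K_k(\eta,d)$ refer to the first $d$ layers. Learning $\mathcal H_d$ means learning to predict any coordinate of the state at any horizon up to $d$. Following Bowen's definition [Bow71], the *entropy of $k$ copies* of the net is

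$$\mathbf h_k=\lim_{\eta\to0}\limsup_{d\to\infty}\frac1d\log K_k(\eta,d).$$

**Theorem 3** *For such a net,*

$$\lim_{\epsilon\to0}\limsup_{d\to\infty}\frac1d\log\mathcal C(\epsilon,\mathcal H_d)=\mathbf h_W,\qquad\mathbf h_1\le\mathbf h_W\le W\mathbf h_1.$$

*Let $m_d(\epsilon,\delta)$ be the distribution-independent sample complexity of learning $\mathcal H_d$ to excess risk $\epsilon$ with confidence $1-\delta$, for the loss $|y-a|$ on $[-1,1]$. Then $m_d(\epsilon,\delta)=o(d)$ for all fixed $\epsilon,\delta>0$ if and only if $\mathbf h_1=0$.*

**Proof.** Divide parts 2 and 3 of Theorem 1 by $d$, and let $d\to\infty$, then $\epsilon\to0$, then $\tau\to\infty$. This gives the formula. The inequalities follow from (2).

If $\mathbf h_1=0$, then $\log\mathcal C(\epsilon,\mathcal H_d)=o(d)$ for every $\epsilon$, and (1) gives $m_d=o(d)$.

Suppose $\mathbf h_1>0$. Then for some $0<\epsilon<1$, $\log\mathcal C(\epsilon,\mathcal H_d)$ exceeds a fixed positive multiple of $d$ infinitely often. Mendelson and Vershynin [MV03] proved that a class of $[-1,1]$-valued functions that shatters at most $k$ points with margin $c\epsilon$ has, for every distribution, an $\epsilon$-cover in $L^2$ of size $(2/\epsilon)^{O(k)}$. This is also a cover in $L^1$. So for infinitely many $d$, the class $\mathcal H_d$ shatters a number of probes proportional to $d$, with a fixed margin. Now apply Lemma 1. □

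**Corollary 1** *Suppose in addition that every layer after the first is the same map $f(\theta,z)$, which does not depend on the instance and sends $\Theta\times[-1,1]^n$ into $[-1,1]^n$. Let $\mathbf h$ be the supremum over $\theta$ of the topological entropy of $f(\theta,\cdot)$ on $[-1,1]^n$. Then for every $\epsilon>0$,*

$$\log\mathcal C(\epsilon,\mathcal H_d)\le W\mathbf h\,d+o(d).$$

**Proof.** Trajectories are orbits of the map $(\theta,z)\mapsto(\theta,f(\theta,z))$, so $\mathbf h_1$ is at most the entropy of this map. By Theorem 17 of [Bow71], the entropy of a compact system is at most that of a factor plus the supremum of the entropies of the fibers. Here the factor is the identity on $\Theta$, so $\mathbf h_1\le\mathbf h$. □

The constant $W\mathbf h$ cannot be improved. If $n=1$, $f$ does not depend on $\theta$, and instance $w$ sets $z_1=\theta_w$, then $\mathbf h_W=W\mathbf h$.

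As an example, the logistic maps $z\mapsto az(1-z)$ with $0\le a\le3.5$ have entropy zero (see [MN20]). After an affine change of variables, Corollary 1 shows that $o(d)$ examples suffice to fit a $d$-step forecast, whatever the distribution of initial points. Lipschitz bounds cannot show this, since near a repelling fixed point the forecast is exponentially sensitive to $a$.

# 7 Sample size bounds for gradient descent

A *gradient net* has an arbitrary first layer, which sets the initial point, and later layers of the form

$$f(\theta,z)=z-\nabla_zF_x(\theta,z).$$

The step size is absorbed into $F_x$. The parameters may therefore control the initial point, the step size and the objective.

We say that the net has *constants* $(\Lambda,E)$, where $\Lambda\ge1$, if for all $x$ and $\theta$ the Hessian $\nabla_z^2F_x$ has Euclidean Lipschitz bound $\Lambda$ on $[-2,2]^n$, and

$$\sum_{t=1}^{d-1}|z_{t+1}-z_t|^2\le E.$$

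If the gradient has Euclidean Lipschitz bound 1, each step lowers $F_x$ by at least $|z_{t+1}-z_t|^2/2$. We may then take $E$ to be twice a bound on the total decrease of the objective. The product $\Lambda^2E$ is unchanged when the state space is rescaled.

**Theorem 4** *For a $b$-analytic gradient net with constants $(\Lambda,E)$, and $0<\epsilon\le1$,*

$$\log\mathcal C(\epsilon,\mathcal H)\le cW\big(1+(\Lambda^2E)^{1/4}d^{3/4}\big)\log^2(Wndb/\epsilon).$$

**Theorem 5** *For every $W$ and all sufficiently large $d$, there is a $2d^2$-analytic gradient net of width 3, with $\Lambda^2E=1$ and gradients of Euclidean Lipschitz bound 1, that shatters at least $cWd^{3/4}$ probes of its final state, with levels 0 and margin $1/d$.*

Consider the loss that multiplies the output by $d$, clips it to $[-1,1]$, and takes its distance from $y$. At a sufficiently small fixed accuracy and failure probability, Lemma 1 shows that the net of Theorem 5 needs $\Omega(Wd^{3/4})$ examples. Theorem 4 and (1) show that $O(Wd^{3/4}\log^2(Wd))$ examples suffice. The construction is given in section 9.3.

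To prove Theorem 4, we compute the trajectory in far fewer than $d$ regular steps. A *program* is a sequence of $N$-regular maps $g_1,\dots,g_k$, applied as $v_i=g_i(\theta,v_{i-1})$. It *computes* a vector at $\theta$ if all the $v_i$ have norm at most $3/2$ and the vector occupies a specified block of coordinates of a specified $v_i$.

**Lemma 6** *Consider a program of $k$ steps with $v_0=0$, and let $p\ge1$. Each vector it computes is within $2^{-p}$ of a polynomial map of degree at most $(Nkp)^{ck}$, at all $\theta$ where it is computed.*

**Proof.** By Lemma 3, replace each step by a polynomial map accurate to $2^{-p-3Nk}$. Each step multiplies the previous error by at most $N2^N$. So all errors stay below $2^{-p}\le1/2$, and all arguments stay in the domains. The degrees multiply. □

**Lemma 7** *Fix an instance of the net in Theorem 4, and integers $s,\tau\ge1$ with $s+\tau\le d$. Put $\rho=1/(16\Lambda\tau)$. There is a program of $O(\log N)$ steps, with $N=(Wndb)^c$, that starts from $z_s$ and computes $z_{s+1},\dots,z_{s+\tau}$ at every $\theta$ for which these states are within Euclidean distance $\rho$ of $z_s$.*

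**Proof.** Renumber the states as $z_0,\dots,z_\tau$, suppress $\theta$, and write $f'$ for the derivative in $z$. The matrix $A=f'(z_0)$ is symmetric. For $a\ge1$ and a sequence $e=(e_0,\dots,e_\tau)$, put

$$|e|_a=\max_ta^{\tau-t}|e_t|.$$

We construct one regular map that turns a guess $w$ with $|w-z|_{\sqrt a}\le3\rho$ into a guess within $3\rho$ of $z$ in the stronger norm $|\cdot|_a$. Here $1\le a\le b^2$.

Let $\chi(\lambda)=1/(1+(\lambda/a)^{2\tau})$, and define

$$g_j(\lambda)=\lambda^j\chi(\lambda)\quad(0\le j<\tau),\qquad g_j(\lambda)=-\lambda^j(1-\chi(\lambda))\quad(-\tau\le j<0),$$

$$k_t(\lambda)=\lambda^{t-\tau}(1-\chi(\lambda))\quad(0\le t\le\tau).$$

The singularities at zero are removable. Since $|u|^i\le1+u^{2\tau}$ for real $u$ and $0\le i\le2\tau$, the spectral theorem gives

$$|g_j(A)|\le a^j,\qquad|k_t(A)|\le a^{t-\tau}.\tag{3}$$

Put $\omega_i=f(z_i)-z_0-A(z_i-z_0)$. Then $z_t-z_0=\sum_{i<t}A^{t-1-i}\omega_i$. Comparing the coefficients of each $\omega_i$ shows that

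$$z_t=z_0+\sum_{i<\tau}g_{t-1-i}(A)\,\omega_i+k_t(A)(z_\tau-z_0).\tag{4}$$

Given $w$, define a *sweep* $y\mapsto\tilde y$ by

$$\tilde y_t=z_0+\sum_{i<\tau}g_{t-1-i}(A)\big[f(w_i)+f'(w_i)(y_i-w_i)-z_0-A(y_i-z_0)\big].$$

The bracket differs from $\omega_i$ by

$$(f'(w_i)-A)(y_i-z_i)+\big(f(w_i)+f'(w_i)(z_i-w_i)-f(z_i)\big).$$

Since $|w_i-z_0|\le4\rho$, the first term has norm at most $4\Lambda\rho|y_i-z_i|$. The second has norm at most $(\Lambda/2)|w_i-z_i|^2$. So (3) and (4) give

$$|\tilde y-z|_a\le4\Lambda\rho\tau\,|y-z|_a+\frac{\Lambda\tau}2|w-z|_{\sqrt a}^2+\rho\le\frac14|y-z|_a+\frac{41}{32}\rho.$$

Start with $y=w$, for which $|y-z|_a\le3\rho b^\tau$. After $\lceil\tau\log b\rceil$ sweeps we have $|y-z|_a\le\rho+\frac{41}{24}\rho<3\rho$.

These sweeps together form a single $N$-regular map of $(\theta,z_0,w)$. To see this, note that the $2\tau$ poles of $\chi$ are at distance at least $1/\tau$ from the real axis. For suitable $N=(Wndb)^c$, Cauchy's estimate shows that at complex arguments within $1/N$ of the domain, $A$ is within $1/(2\tau)$ of a real symmetric matrix in operator norm. Hence $\chi(A)$ is holomorphic there, with norm at most $(2\tau a)^{2\tau}$. A sweep is affine in $y$, and evaluates $f$ and $f'$ only at $z_0$ and the $w_i$. So the result of all the sweeps is holomorphic, and is bounded by $2^N$ if $c$ is large enough.

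Let $I=\lceil\log(2\tau\log b)\rceil$ and $a_0=b^{2/2^I}$, so that $a_0^\tau\le2$. The constant guess $w_t=z_0$ has $|w-z|_{a_0}\le2\rho$. After $I$ steps of the kind just described, we have

$$\|w_t-z_t\|\le3\rho\,b^{2(t-\tau)}\qquad(0\le t\le\tau).$$

All the guesses have maximum norm at most $1+3\rho\le3/2$.

It remains to recover the states exactly. Replace $w_0$ by $z_0$. In one regular step, compute the scaled residuals

$$u_t=b^{2(\tau-t-1)}\big(f(w_t)-w_{t+1}\big)\qquad(0\le t<\tau).$$

They have norm at most $6\rho\le1$. Then $z_t=w_t+e_t$, where

$$e_0=0,\qquad e_{t+1}=f(w_t+e_t)-f(w_t)+b^{2(t+1-\tau)}u_t.$$

Consider this recursion for arbitrary complex $(\theta,w,u)$ within $1/N$ of the domain, so that $\|u_t\|\le3$. Induction gives $\|e_t\|\le4b^{2(t-\tau)}$ for $t\le\tau-1$. The recursion is well defined, because for $t\le\tau-2$ this bound keeps $w_t+e_t$ within the region where $f$ is holomorphic. Thus $(z_0,\dots,z_{\tau-1})$ is a regular function of $(\theta,w,u)$. One more layer gives $z_\tau$. □

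**Proof of Theorem 4.** Fix $x$ and $\theta$, and divide the trajectory into segments, starting at time 1. A segment that starts at $s$ is *completed* at the first time $s+k$ such that

$$k\sum_{t=s}^{s+k-1}|z_{t+1}-z_t|>\frac1{16\Lambda}.$$

The next segment starts there. The last segment may be incomplete.

Let $e$ be the sum of the squared step lengths in a completed segment of length $k$. By the Cauchy–Schwarz inequality, $k^{3/4}e^{1/4}>1/(4\sqrt\Lambda)$. Summing over the segments and applying Hölder's inequality, we find that the number of completed segments is at most

$$J=\lfloor4(\Lambda^2E)^{1/4}d^{3/4}\rfloor.$$

Lemma 7 applies to an incomplete segment, and to all but the last step of a completed one. A single layer is itself regular. So for each of the at most $(d+1)^J$ possible divisions, one program of $O((J+1)\log N)$ steps computes the trajectory at every $\theta$ having that division.

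Take $\zeta=\epsilon/6$. By Lemma 6, each division gives a chart with box $[-1,1]^{nd}$ that is accurate at these $\theta$, and whose degree satisfies

$$\log\Delta\le c(J+1)\log^2(Wndb/\epsilon).$$

Now apply Lemma 5 with $\Theta'=\Theta$ and $T=(d+1)^{JW}$. □

# 8 Conclusion

For analytic nets with bounded parameters and states, the statistical cost of depth is governed by the number of visibly different computations that the net can perform. Exponential sensitivity to the parameters does not by itself force a sample size linear in the depth.

Several questions remain. The entropy formula requires that hidden units can be read. If only the final output is read, our upper bounds still hold but need not be tight, and an exact formula would be of interest. We do not know whether the factor $n$ in part 2 of Theorem 1 is needed. Finally, we have said nothing about unbounded weights, or about the computational cost of estimating trajectory numbers or minimizing empirical risk.

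# 9 Appendix

## 9.1 Proof of Lemma 3

The Lipschitz bound follows from Cauchy's estimate on complex lines. Let $\varrho=1+1/(4N)$. The product of the Bernstein ellipses with parameter $\varrho$ around the sides of the domain lies in the region of holomorphy. Hence the tensor Chebyshev coefficient with indices $i_1,i_2,\dots$ has norm at most $4^N\varrho^{-(i_1+i_2+\cdots)}$. The terms of total degree greater than $D$ therefore contribute at most

$$4^N\varrho^{-D/2}(1-\varrho^{-1/2})^{-N}.$$

This is at most $2^{-p}$ for some $D=O(N(p+N\log N))$. □

## 9.2 Proof of Lemma 4

Choose levels $\lambda_Q\in(1/2,1)$. The *walls* are the sets $\{Q=\lambda_Q\}$ and the $2W$ hyperplanes bounding $\Theta'$. By Sard's theorem we may choose the levels so that the walls through any point have linearly independent gradients there. The *chambers* are the components of the complement of the walls that lie in $\Theta'$. Their union is dense in $\Theta'$, and their closures have the required property. It remains to count them.

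Given a chamber $\Gamma$, choose a point of $\bar\Gamma$ that lies on the largest possible number $k\le W$ of walls. Let $Z$ be the component, containing this point, of the intersection of these walls. At any point of $Z\cap\bar\Gamma$ there are exactly $k$ walls, and they divide a small neighborhood into $2^k$ orthants. The chamber contains one of these orthants, so $\bar\Gamma$ contains a neighborhood of the point in $Z$. Thus $Z\cap\bar\Gamma$ is open and closed in $Z$, and so $Z\subseteq\bar\Gamma$. Looking at any one point of $Z$, we see that at most $2^k$ chambers lead to the same $Z$.

There are at most $3^WJ$ choices for the set of walls. By Milnor's theorem [Mil64], the common real zeros of polynomials of degree at most $D$ in $W$ variables form at most $D(2D-1)^{W-1}$ components. So there are at most $3^WJ\,(2D)^W2^W=J(12D)^W$ chambers. □

## 9.3 Proof of Theorem 5

One coordinate serves as a clock, and the other two take turns holding a number whose bits are extracted.

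*An ideal flow.* Let $\kappa=1/100$ and $g(u)=2\cos2\pi u$. Let $\psi\ge0$ be a smooth function with integral 1, supported in $[0.1,0.4]$. In stage $i\ge0$, write $(u,v)=(y_1,y_2)$ if $i$ is even, and $(u,v)=(y_2,y_1)$ if $i$ is odd. Define

$$U_i(\sigma,y)=-\kappa\,\psi(\sigma-i)\,v\,g(u)+\psi(\sigma-i-\tfrac12)\ln(1/\kappa)\,\frac{3u^2-v^2}2,$$

multiplied by a fixed smooth, compactly supported function of $y$ that equals 1 for $\|y\|\le5$.

Follow the flow $dy/d\sigma=-\nabla_yU_i$ from $\sigma=i$ to $\sigma=i+1$, starting at $(u_0,v_0)$ with $|u_0|\le3$ and $|v_0|\le\kappa^2$. In the first half of the stage, $|v|\le3\kappa$ and $|g'|\le13$, so $u$ moves by at most $39\kappa^2$. Hence $v$ ends within $\kappa^2+507\kappa^3<7\kappa^2$ of $\kappa g(u_0)$. The second half multiplies $u$ by $\kappa^3$ and $v$ by $1/\kappa$. At the end of the stage,

$$|v-g(u_0)|\le0.07,\qquad|u|\le4\kappa^3.\tag{5}$$

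*The objectives.* Let $V_j$ be the convolution of $\sum_{i<j}U_i$ with the Gaussian density on $\Re^3$ of standard deviation $1/d$ in each coordinate. This function is entire. Its derivatives of order at most 3 are bounded by an absolute constant wherever all imaginary parts are at most $1/d$. On $\Re^3$, the convolution changes the gradient by $O(1/d)$. Put

$$F_j(s,y)=r\big(-s+\mu V_j(\mu s,y)\big),\qquad r=d^{-1/4}/C,$$

where $\mu$ is a small absolute constant and $C$ is a large one. Let $k=\lfloor(d-1)r\mu/2\rfloor$, which is at least $cd^{3/4}$. On the instance $(w,j)$, where $1\le w\le W$ and $1\le j\le k$, the net runs gradient descent on $F_j$ from $(0,\theta_w,0)$.

*Shattering.* In terms of $\sigma=\mu s$, one step is

$$\sigma\leftarrow\sigma+r\mu(1-\mu^2\partial_\sigma V_j),\qquad y\leftarrow y-r\mu\nabla_yV_j.$$

For small $\mu$, each step increases $\sigma$ by at least $r\mu/2$, so the run reaches $\sigma=k$.

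First take $j=k$. The polygon through the iterates is the graph of a function $y(\sigma)$, whose slope in stage $i$ is $-\nabla_yU_i(\sigma,y(\sigma))+O(\mu^2+r+1/d)$. By Gronwall's inequality, for small $\mu$ and large $d$, this function ends each stage within $\kappa^2/2$ of the ideal flow started at the same point.

Let $u_i$ be the value at $\sigma=i$ of the coordinate called $u$ in stage $i$. It is a continuous function of $\theta_w$, and $u_0=\theta_w$. By (5), each stage passes valid starting conditions to the next, and

$$|u_{i+1}-g(u_i)|\le1.$$

Suppose the range of $u_i$ on some interval of parameters contains $[-1,1]$. For either sign, there is a subinterval that $u_i$ maps onto $\pm[1/2,1]$. Since $g(\pm1/2)=-2$ and $g(\pm1)=2$, the range of $u_{i+1}$ on this subinterval again contains $[-1,1]$. So we can choose $\theta_w$ to give $u_1,\dots,u_k$ any signs, with all $|u_i|\ge1/2$.

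Now consider any $j\le k$. By the Gaussian tail bound, $\nabla(V_k-V_j)$ is $O(e^{-cd^2})$ where $\sigma\le j+0.05$, and $\nabla V_j$ is $O(e^{-cd^2})$ where $\sigma\ge j-0.05$. Each step has Lipschitz bound 2, and $2^de^{-cd^2}\to0$. So the run on $F_j$ follows the run on $F_k$ to within $o(1)$ until $\sigma$ passes $j$, and afterwards $y$ moves by $o(1)$. The appropriate coordinate of its final state is therefore $u_j+o(1)$. Since the $\theta_w$ can be chosen independently, $Wk$ probes are shattered with margin $1/4$.

*The constants.* Choose $C$ so that the gradient of $F_j$, its Hessian, and the Lipschitz constant of its Hessian are all at most $Cr=d^{-1/4}$ in Euclidean norm. Then all states have norm at most $R=2d^{3/4}$. Divide the states by $R$, which replaces $F_j(z)$ by $F_j(Rz)/R^2$. The resulting net is $2d^2$-analytic, and has constants

$$\Lambda=Rd^{-1/4}\ge1,\qquad E=d^{1/2}/R^2.$$

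Thus $\Lambda^2E=1$. The margin becomes $1/(4R)$, which is at least $1/d$ for large $d$. □

# References

[BHLM19] P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

[BN19] G. Binyamini and D. Novikov. Complex cellular structures. *Annals of Mathematics*, 190, 2019.

[Bow71] R. Bowen. Entropy for group endomorphisms and homogeneous spaces. *Transactions of the AMS*, 153, 1971.

[CDHS20] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[GJ95] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[GR17] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46, 2017.

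[Hau92] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100, 1992.

[JNJ18] C. Jin, P. Netrapalli, and M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. In *Conference on Learning Theory*, 2018.

[KM97] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54, 1997.

[KS98] P. Koiran and E. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86, 1998.

[Li18] H. Li. Analysis on the nonlinear dynamics of deep neural networks: Topological entropy and chaos. arXiv:1804.03987, 2018.

[Mil64] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the AMS*, 15, 1964.

[MN20] K. McGoff and A. Nobel. Empirical risk minimization and complexity of dynamical models. *Annals of Statistics*, 48, 2020.

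[MV03] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152, 2003.

[SC21] C. Sanford and V. Chatziafratis. Expressivity of neural networks via chaotic itineraries beyond Sharkovsky's theorem. arXiv:2110.10295, 2021.

[Sha25] D. Sharma. Gradient descent with provably tuned learning-rate schedules. arXiv:2512.05084, 2025.

[Sha26] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

[SHII25] S. Sonoda, Y. Hashimoto, I. Ishikawa, and M. Ikeda. Why and when deep is better than shallow: Implementation-agnostic state-transition model of deep learning. arXiv:2505.15064, 2025.

[War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

[Yom87] Y. Yomdin. Volume growth and entropy. *Israel Journal of Mathematics*, 57, 1987.
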